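# Spectral Gap and Burn-in for Hierarchical Bayesian Level Set Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical level set method of Dunlop, Iglesias and Stuart samples a Gaussian field and its inverse length scale by Metropolis-within-Gibbs. Its priors are made mutually equivalent so that convergence should not depend on the number $N$ of modes. We determine when this is true. We find the exact tail exponent of the hyper-prior needed for a mesh-independent spectral gap; a Gaussian hyper-prior qualifies in every dimension $d\le3$. From a smooth initial field, however, mesh independence holds only for $d=1$. For $d=2,3$ the limiting chain accepts every proposed increase of the inverse length scale and rejects every decrease, whatever the data. The burn-in times have exact orders $\log\log N$ and $\log N$. Sampling the length scale exactly from its conditional distribution keeps the spectral gap, but makes the burn-in polynomial in $N$ when $d=3$.

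## 1. Introduction

### 1.1. Background

A guiding principle in Bayesian inversion is that an MCMC method which is well defined on function space should be robust to mesh refinement [5]. For the preconditioned Crank–Nicolson (pCN) method with a fixed Gaussian prior this is a theorem. Under Lipschitz conditions on the potential, Hairer, Stuart and Vollmer [10] prove an $L^2$ spectral gap, and also Wasserstein convergence from every starting point, both uniformly in the mesh. A recent treatment of the gap is in [12].

Hierarchical priors need more care. Changing the amplitude of a Gaussian measure makes it singular to the original, and the Gibbs sampler then slows down under refinement [1]. Dunlop, Iglesias and Stuart [6] avoid this by using the covariances $(\tau^2-\triangle)^{-\alpha}$, which give equivalent measures for $d\le3$. They alternate pCN updates of the level set function with Metropolis updates of the inverse length scale $\tau$. They describe the mixing as mesh-independent, without proving a rate. They also show that, for $d=2,3$, the acceptance ratio for $\tau$ is finite only because two divergent series cancel [6, Theorem 3.3]. The cancellation holds almost surely under the prior. It fails for natural initial guesses, such as zero or a smooth preliminary reconstruction.

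Later work does not settle the behaviour of this sampler. The paper [3] proposes non-centred alternatives, and supports their robustness numerically. Comparison theorems such as those of [8] bound a Metropolis-within-Gibbs chain in terms of the exact Gibbs sampler and the conditional kernels, whose rates must be supplied. In fixed dimension, tails are known to govern the stability of Gibbs samplers [14]. Slow transients have been found for methods whose step size shrinks with the dimension [4, 13], and for posteriors that sharpen as data accumulate [2]. In the present paper the step sizes and the data are fixed.

### 1.2. Key Contributions of the Paper

We ask: *does the algorithm of [6] forget its initial condition at a rate independent of the mesh?*

We consider the random walk update of $\tau$ used in [6], and its idealization, an exact draw from the conditional distribution. For the Gaussian hyper-priors used in [6], the orders of magnitude in the number $N$ of modes are as follows.

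| Update of $\tau$ | $d$ | Spectral gap | Burn-in from a smooth field |
|---|---|---|---|
| random walk | 1 | $1$ | $1$ |
| random walk | 2 | $1$ | $\log\log N$ |
| random walk | 3 | $1$ | $\log N$ |
| exact | 3 | $1$ | $N^{1/(6\alpha-6)}$ |

Thus the first conclusion of [10] extends to the hierarchical method, despite its discontinuous likelihood, and the second fails for $d=2,3$. Equivalence of the priors needs the relative change in covariance to be Hilbert–Schmidt, which holds for $d\le3$. Stability under a smooth start turns out to need it to be trace class, which holds only for $d=1$.

We also determine which hyper-prior tails give a mesh-independent gap. In three dimensions the Gaussian tail is exactly the borderline case.

### 1.3. Structure of the Paper

Section 2 defines the posterior and the algorithm. Section 3 states the results and explains the mechanism behind them. Section 4 concludes. All proofs are in the Appendix.

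## 2. The Posterior and the Algorithm

Subsections 2.1 and 2.2 recall the model of [6], with its spectral discretization. Subsection 2.3 defines the two samplers.

### 2.1. Prior

Let $D=\mathbb R^d/\mathbb Z^d$ with $d\le3$, and fix $\alpha>d/2$. Let $\{\varphi_j\}$ be the real Fourier basis of the mean-zero functions, beginning with $\sqrt2\cos2\pi x_1$ and $\sqrt2\sin2\pi x_1$. We order it so that the eigenvalues $a_j\asymp j^{2/d}$ of $-\triangle$ are nondecreasing.

For $N\ge2$ let $X_N$ be the span of $\varphi_1,\dots,\varphi_N$. All sums over $j$ run up to $N$. Write $u_j$ for the coefficients of $u$, and put
$$\langle u,v\rangle_r=\sum_j a_j^ru_jv_j,\qquad \|u\|_r^2=\langle u,u\rangle_r,\qquad \lambda_j(\tau)=(\tau^2+a_j)^{-\alpha}.$$
Under $\mu_0^\tau$ the $u_j$ are independent $N(0,\lambda_j(\tau))$. Up to a constant, the log-density of $\mu_0^\tau$ is
$$\ell(u,\tau)=-\frac12\sum_j\Big(\log\lambda_j(\tau)+\frac{u_j^2}{\lambda_j(\tau)}\Big).$$

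The joint prior on $X_N\times\mathbb R^+$ is $\mu_0(du,d\tau)=\mu_0^\tau(du)\pi_0(d\tau)$, where $\pi_0(d\tau)=e^{-V(\tau)}d\tau$. We say that $\pi_0$ has *tail exponent* $p>0$ if $V\in C^1[0,\infty)$ and $V'(\tau)\asymp\tau^{p-1}$ as $\tau\to\infty$.

### 2.2. Likelihood and Posterior

Fix finitely many real levels $c_i$, and set $c_i(\tau)=\tau^{d/2-\alpha}c_i$. The level set map $F(u,\tau)$ assigns to $x\in D$ a constant determined by which levels $c_i(\tau)$ lie at or below $u(x)$. Given data $y$, the posterior is
$$\mu^y(du,d\tau)\propto e^{-\Phi(u,\tau)}\mu_0(du,d\tau).$$

**Assumptions 1.** The potential $\Phi$ is measurable, and:

(i) $0\le\Phi\le M$ for some constant $M$;

(ii) for some finite measure $\mathfrak m$ on $D$ and some $\kappa\in(0,1]$,
$$|\Phi(u,\tau)-\Phi(v,\tau)|\le \mathfrak m\big(\{F(u,\tau)\ne F(v,\tau)\}\big)^\kappa .$$

These are in force throughout. Part (i) holds for the level set likelihoods of [6], by Proposition A.1 there. Part (ii) holds for point observations, with $\mathfrak m$ supported on the observation points. It also holds for any forward map that is Hölder continuous in $L^1$ on the range of $F$. We use (ii) only for the upper bounds in Theorem 3.4.

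### 2.3. The Algorithm

Fix $\beta\in(0,1)$ and $h>0$, and put $\rho=(1-\beta^2)^{1/2}$. Iteration $n$ has two steps.

1. Propose $v^{(n)}=\rho u^{(n-1)}+\beta\xi^{(n)}$, where $\xi^{(n)}\sim\mu_0^{\tau_{n-1}}$. Accept it as $u^{(n)}$ with probability $\min\{1,e^{\Phi(u^{(n-1)},\tau_{n-1})-\Phi(v^{(n)},\tau_{n-1})}\}$. Otherwise keep $u^{(n-1)}$.
2. Update $\tau$ in one of two ways. In both, the target is the density on $\mathbb R^+$ proportional to $\exp\big(\ell(u^{(n)},\cdot)-\Phi(u^{(n)},\cdot)-V\big)$.
   - **(RW)** Propose $\gamma_n=\tau_{n-1}+\zeta_n$, where $\zeta_n\sim N(0,h^2)$, and apply the Metropolis rule.
   - **(EX)** Draw $\tau_n$ from the target.

Let $\mathbb K$ and $\mathbb L$ be the kernels of the two steps, and let $P=\mathbb K\mathbb L$. Let $A_n$ be the number of pCN proposals accepted in the first $n$ iterations.

## 3. Convergence of the Algorithm

Subsection 3.1 treats the spectral gap. Subsections 3.2 and 3.3 treat smooth starts for (RW) and (EX) respectively.

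### 3.1. Spectral Gap

Let $\mathrm{gap}_N=1-\|P\|$, where the norm is taken on the mean-zero functions in $L^2(\mu^y)$.

**Theorem 3.1.** *Let $\pi_0$ have tail exponent $p$.*

*(i) For (RW), $\inf_N\mathrm{gap}_N>0$ if and only if $p\ge\max\{1,d-1\}$.*

*(ii) For (EX), $\inf_N\mathrm{gap}_N>0$ if and only if $p\ge d/2$.*

**Remark 3.2.** (a) A chain started from the joint prior is within $e^{M/2}(1-\mathrm{gap}_N)^n$ of $\mu^y$ in total variation after $n$ iterations. For that start and a Gaussian hyper-prior, the mesh independence asserted in [6] therefore holds.

(b) The critical tail $\exp(-c\tau^{d/2})$ in (ii) is that of the penalized complexity prior of [7].

### 3.2. Smooth Starts with the Random Walk Update

From now on $\pi_0$ is $N(\bar\tau,s^2)$ conditioned to be positive, with $\bar\tau\ge0$. A *smooth start* means that $\tau_0\sim\pi_0$ and that $u^{(0)}$ is the projection onto $X_N$ of a fixed mean-zero $u_*\in H^\alpha(D)$. Define
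$$S_N=\sum_j\frac1{a_j},\qquad W(u)=S_N-\|u\|_{\alpha-1}^2 .$$
Then $S_N$ has order $1$, $\log N$ and $N^{1/3}$ for $d=1,2,3$ respectively.

Since $\sum_j a_j^{-2}$ is bounded, Taylor expansion in $\tau^2/a_j$ gives
$$\ell(u,\tau)-\ell(u,0)=\frac\alpha2\tau^2W(u)+\theta_0(\tau)+\sum_j\theta_j(\tau)a_j^{\alpha-2}u_j^2, \tag{1}$$
where $|\theta_j(\tau)|\le(2+\tau)^C$ for all $j\ge0$ and all $N$.

Under the prior, $W$ is of order one. This is the cancellation found in [6]. At a smooth start $W$ is close to $S_N$, and each accepted pCN move reduces it only by the factor $\rho^2$. Until it has decayed, it overwhelms both the data and the hyper-prior.

**Theorem 3.3.** *Let $d\in\{2,3\}$ and $\eta\in(0,1)$. Run (RW) from a smooth start. With probability tending to one as $N\to\infty$,*
$$\tau_n=\tau_{n-1}+\max\{\zeta_n,0\}\qquad\text{for every } n\ge1 \text{ with } \rho^{2A_n}S_N\ge S_N^{\eta}.$$

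In the mesh limit, therefore, $\tau_n$ is a nondecreasing random walk that tends to infinity. The same proof applies if $u^{(0)}$ is a prior draw multiplied by any fixed $\theta\in[0,1)$, because then $W(u^{(0)})\sim(1-\theta^2)S_N$.

To measure burn-in, let $\mathsf d$ be the Wasserstein distance for the metric
$$\max\big\{\mathbf 1_{\tau\ne\tau'},\ \min\{1,\|u-u'\|_\infty\}\big\}.$$
It lies between the total variation distance of the $\tau$-marginals and that of the joint laws. We avoid the latter because, from a fixed start, it depends on the mesh even for pCN with $\Phi=0$.

Let $\nu_n$ be the law of $(u^{(n)},\tau_n)$. For $\varepsilon\in(0,1)$ put
$$T_N(\varepsilon)=\min\{n:\ \mathsf d(\nu_k,\mu^y)\le\varepsilon\text{ for all }k\ge n\}.$$

**Theorem 3.4.** *Run (RW) from a smooth start. If $d=1$, then $\sup_NT_N(\varepsilon)<\infty$. If $d\in\{2,3\}$, there is a constant $C$, independent of $\varepsilon$, such that*
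$$\frac1{\log\rho^{-2}}\le\liminf_{N\to\infty}\frac{T_N(\varepsilon)}{\log S_N}\le\limsup_{N\to\infty}\frac{T_N(\varepsilon)}{\log S_N}\le C .$$

### 3.3. Smooth Starts with the Exact Update

The random walk limits how far $\tau$ can climb before $W$ has decayed. The exact update has no such limit. It overshoots in one step, the field then adapts to the wrong length scale, and only the hyper-prior brings the chain back.

**Theorem 3.5.** *Let $d=3$. Run (EX) from a smooth start with $u_*\ne0$, and put*
$$\mathsf v=\frac{4\pi\beta^2}{\alpha^2s^2}.$$
*As $N\to\infty$ the following hold.*

*(i) In probability, $\tau_1\sim\big(\rho^{2A_1}S_N/\|u^{(1)}\|_0^2\big)^{1/(2\alpha-2)}$.*

*(ii) For each $\eta\in(0,1)$, with probability tending to one,*
$$|\tau_n-(\tau_1-\mathsf vA_n)|\le\eta\tau_1\qquad\text{for every } n\ge1\text{ with }\mathsf vA_n\le(1-\eta)\tau_1 .$$

*(iii) For each $\varepsilon\in(0,1)$, $T_N(\varepsilon)\asymp N^{1/(6\alpha-6)}$. This remains true with total variation in place of $\mathsf d$.*

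The descent is linear in the number of accepted pCN moves, and its slope does not depend on the forward model or the data.

## 4. Conclusions

Equivalence of the priors, together with a light enough hyper-prior tail, gives the hierarchical level set sampler a mesh-independent spectral gap. In two and three dimensions it does not give mesh-independent burn-in. Starting from the joint prior removes the problem.

The results are asymptotic in $N$ with fixed data, and the constants depend on $M$. For $d=2$ the divergence is very slow, and we do not claim that it explains the trace plots in [6]. The joint limit of fine meshes and small noise is not treated here.

## Appendix A

Positive constants $c,C$ may change from line to line and never depend on $N$. We write $\xi_j^{(n)}=\lambda_j(\tau_{n-1})^{1/2}\omega_{n,j}$ with independent standard normals $\omega_{n,j}$. Metropolis decisions use independent uniform variables.

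A pCN move is accepted whenever its uniform is below $e^{-M}$. Hence any $n$ consecutive iterations contain at least $cn$ accepted pCN moves, except with probability $e^{-cn}$.

We use the notation
$$t=\tau^2,\qquad z_j=\frac{u_j}{\lambda_j(\tau)^{1/2}},\qquad J=\sum_j(t+a_j)^{-2}.$$

### A.1. Proof of Theorems

**Proof of Theorem 3.1.** Put $r=1+\tau$. Since $a_j\asymp j^{2/d}$, we have $J\asymp r^{-4}\min\{r^d,N\}$. Let
$$X_0=\ell(u,\gamma)-\ell(u,\tau)=\frac12\sum_j\big(\log(1+b_j)-b_jz_j^2\big),\qquad b_j=\frac{\lambda_j(\tau)}{\lambda_j(\gamma)}-1 .$$
If $(1+\gamma)/r\in[1/4,4]$, then $1+b_j\asymp1$ and $|b_j|\asymp|\gamma^2-\tau^2|/(t+a_j)$. For $u\sim\mu_0^\tau$ this gives
$$-\mathbb EX_0\asymp\operatorname{Var}X_0\asymp\Sigma^2,\qquad \Sigma^2:=(\gamma^2-\tau^2)^2J\le Cr^{d-2}(\gamma-\tau)^2. \tag{2}$$

*Step 1: reduction to functions of $\tau$.* Both $\mathbb K$ and $\mathbb L$ are self-adjoint with spectrum in $[0,1]$. Indeed, (EX) is a projection. The Metropolis kernels inherit positivity from their proposals through $\min\{a,b\}=\int_0^\infty\mathbf 1_{x<a}\mathbf 1_{x<b}\,dx$; see [16].

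Write $\mathcal E_{\mathbb K}(f)=\langle f,f-\mathbb Kf\rangle$, and likewise $\mathcal E_{\mathbb L}$. Then
$$\|f\|^2-\|\mathbb L\mathbb Kf\|^2\asymp\mathcal E_{\mathbb K}(f)+\mathcal E_{\mathbb L}(\mathbb Kf)\asymp\mathcal E_{\mathbb K}(f)+\mathcal E_{\mathbb L}(f).$$
The first comparison is standard (compare [8]). The second follows from $\mathcal E_{\mathbb L}(f-\mathbb Kf)\le\|f-\mathbb Kf\|^2\le\mathcal E_{\mathbb K}(f)$.

These Dirichlet forms, and the variance, are homogeneous and monotone in the unnormalized target measure. For (EX) this is because $\mathcal E_{\mathbb L}(f)=\inf_{\phi}\int(f-\phi(u))^2d\mu^y$. At the cost of constants depending on $M$, we may therefore take $\Phi=0$.

Now $\mathbb K$ is an Ornstein–Uhlenbeck kernel. With $\bar f=\mathbb E(f\mid\tau)$, we have $\mathcal E_{\mathbb K}(\bar f)=0$ and $\mathcal E_{\mathbb K}(f)\ge(1-\rho)\|f-\bar f\|^2$. Also $\mathcal E_{\mathbb L}(\bar f)\le2\mathcal E_{\mathbb L}(f)+2\|f-\bar f\|^2$. Consequently
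$$\mathrm{gap}_N\asymp\inf_{f=f(\tau)}\frac{\mathcal E_{\mathbb L}(f)}{\operatorname{Var}f}. \tag{3}$$

*Step 2: sufficiency.* Use the coordinate $x=r^q-1$, where $q=1$ for (RW) and $q=d/2$ for (EX). Let $\varpi$ be the density of $x$. Since $p\ge q$, we have $(\log\varpi)'\le-c$ for large $x$. Hence
$$\varpi(x+\eta)\le Ce^{-c\eta}\varpi(x)\qquad(x,\eta\ge0). \tag{4}$$

Consider the Metropolis update with a Gaussian random walk proposal in $x$. For (RW) this is $\mathbb L$. For (EX) its Dirichlet form is at most $\mathcal E_{\mathbb L}$. A move from $x$ to $x-\eta>0$, with $0<\eta\le\delta\le1$, has log acceptance ratio
$$X=\log\frac{\varpi(x-\eta)}{\varpi(x)}+X_0 .$$

For (EX), the first term is at least $-C$, and $\Sigma^2\le C$. For (RW), the first term is at least $cr^{p-1}\eta-C$, and $\Sigma^2\le C\delta r^{p-1}\eta$ because $p\ge d-1$. In both cases (2) gives $\mathbb EX-2\sqrt{\operatorname{Var}X}\ge-C$ for a small fixed $\delta$.

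By Chebyshev's inequality the mean acceptance probability is at least $c$. Thus
$$\mathcal E_{\mathbb L}(f)\ge c\int_0^\delta\|f_\eta\|_{L^2(dx)}^2\,d\eta,\qquad f_\eta(x)=\mathbf 1_{x\ge\eta}\,\varpi(x)^{1/2}|f(x)-f(x-\eta)| .$$

For $\eta\in[\delta/2,\delta]$, telescoping and (4) give
$$\varpi(x)^{1/2}|f(x)-f(x\bmod\eta)|\le C\sum_{i\ge0}e^{-ci\eta}f_\eta(x-i\eta).$$
The right side has $L^2$ norm at most $C\|f_\eta\|$. By (4), $x\bmod\eta$ has a bounded density. If $f_*$ is the Lebesgue mean of $f$ on $[0,\delta]$, it follows that
$$\operatorname{Var}f\le C\|f_\eta\|^2+C\int_0^\delta(f-f_*)^2dx\le C\|f_\eta\|^2+C\int_0^\delta\|f_{\eta'}\|^2d\eta' .$$
Averaging over $\eta$ bounds (3) from below.

*Step 3: necessity for (RW).* Take $f=\mathbf 1_{\tau>K}$. For large $K$,
$$\operatorname{Var}f\asymp\pi_0(\tau>K)\asymp K^{1-p}e^{-V(K)} .$$
Bounding the acceptance probability by one gives $\mathcal E_{\mathbb L}(f)\le Ce^{-V(K)}$. So the gap is zero if $p<1$.

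If $d=3$ and $p<2$, take $K=N^{1/3}$. The ratio in (3) is at most twice the acceptance probability conditional on $\tau>K$. Under this conditioning, $\tau\le2K$ with probability tending to one. For such $\tau$ and fixed $\zeta\ne0$, we have $\Sigma^2\asymp K\zeta^2$, whereas $V(\tau+\zeta)-V(\tau)=o(K)$. By (2) the acceptance probability tends to zero.

*Step 4: necessity for (EX).* Let $p<d/2$ and $K=N^{1/d}$. Put
$$\Theta(\tau)=-\frac1N\sum_j\log\lambda_j(\tau),\qquad Z=-\frac1N\sum_j(\log z_j^2-\mathbb E\log z_j^2).$$
Then $\Theta(\tau)+Z$ is a function of $u$ alone. The variable $Z$ is independent of $\tau$, and $\mathbb Ee^{\sqrt N|Z|}\le C$ for $N\ge16$. The function $\Theta$ increases, with $\Theta'\asymp1/K$ on $[K/2,2K]$.

Let $a=K^p(\Theta(\tau)-\Theta(K))$ and $b=K^pZ$. Take $f=\chi(a)$, where $\chi(a)=\min\{1,\max\{a,0\}\}$. For any $\Lambda>0$,
$$\mathcal E_{\mathbb L}(f)\le\mathbb E\big(\chi(a+b)-\chi(a)\big)^2\le\mathbb E\big(b^2e^{\Lambda|b|}\big)\;\mathbb E\min\{1,e^{\Lambda a}\}.$$

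For $\tau<K$ we have $a\le-cK^{p-1}(K-\tau)$ and $V(K)-V(\tau)\le CK^{p-1}(K-\tau)$. For a large fixed $\Lambda$, the last factor is therefore at most $CK^{1-p}e^{-V(K)}$. This is at most $C\operatorname{Var}f$, since $f=0$ for $\tau\le K$ and $f\ge c$ for $\tau\ge K+K^{1-p}$. The first factor is $O(K^{2p}/N)$, which tends to zero. ∎

**Proof of Theorem 3.3.** Call random variables indexed by $n$ *tame* if every $L^k$ norm is at most $C_kn^C$, uniformly in $N$, with $C$ independent of $k$. Products, partial sums and running maxima of tame variables are tame.

The variable $L_n=2+\tau_0+\sum_{k\le n}|\zeta_k|$ is tame, and it bounds $\tau_n$ and $\gamma_n$. Since $\|\xi^{(n)}\|_{\alpha-2}^2\le\sum_ja_j^{-2}\omega_{n,j}^2$, the norm $\|u^{(n)}\|_{\alpha-2}$ is tame. Next,
$$W(\rho u+\beta\xi)=\rho^2W(u)+\beta^2W(\xi)-2\rho\beta\langle u,\xi\rangle_{\alpha-1}. \tag{5}$$
For $\xi\sim\mu_0^\tau$, the variable $W(\xi)$ has mean in $[0,C\tau^2]$ and bounded centred moments. The inner product is Gaussian with variance at most $\|u\|_{\alpha-2}^2$. Iterating (5) gives
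$$W(u^{(n)})=\rho^{2A_n}S_N+\text{tame}. \tag{6}$$
By (1), a proposal $\gamma_n>0$ therefore has log acceptance ratio
$$\frac\alpha2(\gamma_n^2-\tau_{n-1}^2)\rho^{2A_n}S_N+\text{tame}.$$

With probability tending to one, every $n$ in the statement is at most $C\log S_N$. Throughout that range, again with probability tending to one, the tame terms are at most $S_N^{\eta/4}$ in modulus and $|\gamma_n^2-\tau_{n-1}^2|\ge\zeta_n^2\ge S_N^{-\eta/2}$.

The log ratio then has the sign of $\zeta_n$ and modulus at least $cS_N^{\eta/2}$. Proposals $\gamma_n\le0$ are always rejected. A union bound over the uniforms completes the proof. ∎

The remaining proofs follow the chain at large $\tau$. Let $d\in\{2,3\}$, so that $\alpha>1$, and define
$$G=\sum_j\frac{1-z_j^2}{t+a_j},\qquad Q=\sum_j\frac{z_j^2}{(t+a_j)^2},\qquad H=J+(\alpha-1)Q,\qquad g=\frac1{\alpha s^2}.$$
At fixed $u$, differentiation gives
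$$\partial_t(\ell-V)=\frac\alpha2(G-g)+\frac{\bar\tau}{2s^2\tau},\qquad\partial_tG=-H,\qquad|\partial_t\log J|+|\partial_t\log Q|\le\frac Ct. \tag{7}$$

Let $B=B(N)\to\infty$, fix $\varepsilon_0>0$, and put $L=B^{\varepsilon_0}$. We use three terms.

- An event is *likely* if it fails with probability $O(B^{-k})$ for every $k$.
- A *window* is a block of $\lceil\log^2B\rceil$ consecutive iterations.
- A value $\tau$ is *high* if $L\le\tau\le N^{1/d}/\log N$.

For high $\tau$ we have $J\asymp\tau^{d-4}$ and $t\sqrt J\ge B^c$. If $d=3$, a Riemann sum also gives
$$J\sim\frac1{(2\pi)^3}\int_{\mathbb R^3}\frac{dk}{(\tau^2+|k|^2)^2}=\frac1{8\pi\tau}. \tag{8}$$

**Proposition A.1.** *For either update, it is likely that the following hold throughout the first $B^2$ iterations.*

*(i) Every window contains at least $c\log^2B$ accepted pCN moves.*

*(ii) At high $\tau$, an accepted pCN move sends*
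$$G\mapsto\rho^2G+O(\sqrt H\log B),\qquad Q\mapsto(\rho^2Q+\beta^2J)\big(1+O(B^{-c})\big).$$

*(iii) Suppose that $Q/J\le B^C$ at the start of a window. Suppose also that, during it, $\tau$ stays high and changes by a factor $1+O(B^{-c})$ per step. Then $H\sim\alpha J$ at its end.*

*Proof.* Part (i) follows from the bound on acceptances above.

For (ii), the proposal replaces $z_j$ by $\rho z_j+\beta\omega_j$. Put $e_j=\beta^2(\omega_j^2-1)+2\rho\beta z_j\omega_j$. The errors in $G$ and $Q$ are $-\sum_je_j/(t+a_j)$ and $\sum_je_j/(t+a_j)^2$. Apply Bernstein's inequality and the Gaussian tail bound, conditionally on the past. Since $t\sqrt J\ge B^c$, it is likely that the errors are $O(\sqrt H\log B)$ and $O(t^{-1}\sqrt H\log^2B)=O(B^{-c}H)$.

For (iii), by (ii) and (7), $Q/J$ evolves by $x\mapsto\rho^2x+\beta^2$ at accepted pCN moves, up to factors $1+O(B^{-c})$ at every step. Over a window these factors have product $1+o(1)$. By (i), the contribution of the initial value tends to zero. Hence $Q\sim J$. ∎

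**Proof of Theorem 3.4.** For the lower bound take $n=\lfloor(1-\eta)\log S_N/\log\rho^{-2}\rfloor$. Since $A_k\le k$, Theorem 3.3 gives $\tau_n\to\infty$ in probability. The posterior marginal of $\tau$ is at most $e^M\pi_0$, so $\mathsf d(\nu_n,\mu^y)\to1$.

For the upper bounds we couple to a chain whose field has the correct amplitude. We then apply Propositions A.2–A.4, which are proved in subsection A.2.

*Step 1: coupling.* Take an independent $\xi^{(0)}\sim\mu_0^0$, and put
$$w=\xi^{(0)}-u^{(0)},\qquad\tilde u^{(n)}=u^{(n)}+\rho^{A_n}w .$$
Thus $\tilde u$ starts at $\xi^{(0)}$ and makes the same pCN moves as $u$. We have $\mathbb E\|w\|_\infty\le C$, because $\alpha>d/2$ and $\xi^{(0)}$ is a conditional expectation of a continuous Gaussian field.

Call iteration $n$ *discordant* if either of its decisions would change on replacing $u$ by $\tilde u$, with the same noise and uniforms. The conditional probability that a decision changes is at most the change in its log acceptance ratio. We claim that
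$$\mathbb P(n\text{ is discordant})\le C(1+S_N)e^{-cn}. \tag{9}$$

First consider the terms involving $\ell$. Let $D_n=W(\tilde u^{(n)})-W(u^{(n)})$. By (5), an accepted pCN move gives
$$D_n=\rho^2D_{n-1}-2\beta\rho^{A_n}\langle w,\xi^{(n)}\rangle_{\alpha-1}.$$
Hence $|D_n|\le\rho^{A_n}(S_N+\text{tame})$. By (1), the $\ell$ terms change by at most $\rho^{A_n}(1+S_N)$ times a tame variable. This meets the bound (9).

Next consider $\Phi$. Outside an event of probability $Ce^{-cn}$ we have
$$A_{n-1}\ge1,\qquad L_n\le Cn,\qquad\rho^{A_{n-1}}\|w\|_\infty\le\delta_n:=e^{-cn}.$$
Every evaluation of $\Phi$ in iteration $n$ is then at a pair $(v^{(k)},\gamma_l)$ with $1\le k\le n$ and $0\le l\le n$, where $\gamma_0=\tau_0$. The replacement can change $F$ at $x$ only if
$$|v^{(k)}(x)-c_i(\gamma_l)|\le\delta_n\quad\text{for some }i.$$

Fix $x,i,k,l$. This inequality, together with $\gamma_l>0$ and $L_n\le Cn$, has probability at most $Cn^C\delta_n$, for the following reasons.

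- If $l<k$ or $c_i=0$, condition on everything before $\xi^{(k)}$. Then $v^{(k)}(x)$ is Gaussian with variance at least $2\beta^2\lambda_1(Cn)$.
- Otherwise, condition on everything before $\zeta_l$. Then $\gamma_l$ has a bounded density. The function $c_i(\cdot)$ is monotone, with derivative of modulus at least $cn^{-C}$ on $(0,Cn]$.

Sum over $i,k,l$ and integrate against $\mathfrak m$. Assumptions 1(ii) and Jensen's inequality then give (9).

If $d=1$, let $m$ be a large constant. Otherwise let $m=\lceil C_0\log S_N\rceil$ with $C_0$ large. Let $\hat\nu_m$ be the law of $(\tilde u^{(m)},\tau_m)$ conditional on $L_m\le Cm$, and let $\hat\nu_n=\hat\nu_mP^{n-m}$. Run this second chain with the same random inputs as the first. It equals $(\tilde u^{(n)},\tau_n)$ until a discordant iteration occurs. By (9),
$$\mathsf d(\nu_n,\hat\nu_n)\le Ce^{-cm}\qquad(n\ge m). \tag{10}$$

*Step 2: initial entropy.* The first $m$ iterations have $4^m$ possible patterns of decisions. Force one of them. The path of $\tau$ then depends only on $\tau_0$ and the $\zeta_k$, and $\tau_m$ has a bounded density. Given this path, the $\tilde u_j^{(m)}$ are independent centred Gaussians. Their variances are convex combinations of values $\lambda_j(\gamma)$ with $0\le\gamma\le Cm$.

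For any $L'\ge2$ and $\gamma,\tau\in[0,L']$,
$$|\lambda_j(\gamma)/\lambda_j(\tau)-1|\le (L')^C/a_j,\qquad\lambda_j(\gamma)/\lambda_j(\tau)\ge (L')^{-C}. \tag{11}$$
Summing over patterns, we may apply Proposition A.2 with $\Lambda=C4^m$. It gives $\mathrm{KL}(\hat\nu_m\|\mu^y)\le m^C$. For $d=1$, Proposition A.3 and (10) now finish the proof.

*Step 3: descent, for $d=2,3$.* Take $B=m$ and $L=m^{1/4}$. We show that, for some integer $C_1$, it is likely that
$$\tau_n\le2L\qquad(C_1m\le n\le2C_1m). \tag{12}$$

The variables $G-W$ and $Q/J$ are tame. By (6), it is therefore likely that $\tau_m\le Cm$ and that, for $m\le n\le m^2$,
$$|G|+Q/J\le m^C,\qquad|\zeta_n|\le\log m,$$
with all uniforms exceeding $e^{-\log^2m}$.

Consider a stretch of these iterations during which $\tau\ge L$. Then $\tau$ is high. By Proposition A.1, after one window we have $H\sim\alpha J$, so that $\tau H\le C$.

For a proposed increment $\zeta$, let $t'=(\tau+\zeta)^2$, and let $G'$ be the value of $G$ there. By (7),
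$$G'-G=-2\tau H\zeta\,\big(1+O(m^{-c})\big),$$
and the log acceptance ratio is
$$\frac\alpha2(t'-t)\Big(\frac{G+G'}2-g+O(m^{-c})\Big)+O(\log m). \tag{13}$$

If $|\zeta|<L^{-1/2}$, then $G'-G=O(m^{-c})$. Otherwise $|t'-t|\ge L^{1/2}$, and acceptance forces $\operatorname{sgn}(\zeta)(G+G'-2g)\ge-O(m^{-c})$. In either case the update of $\tau$ increases $|G-g|$ by at most $O(m^{-c})$.

An accepted pCN move sends $G$ to $\rho^2G+O(m^{-c})$. Up to that error, it contracts the distance from $G$ to $[0,2g]$ by the factor $\rho^2$. After two windows, therefore,
$$-o(1)\le G\le2g+o(1).$$

If $d=2$, then $\tau H=O(1/L)$. Updates of $\tau$ change $G$ by only $O(m^{-c})$, so in fact $G=o(1)$. By (13), each increment of $\tau$ is $\min\{\zeta_n,0\}+o(1)$.

If $d=3$, then $2\tau H\to k_0:=\alpha/(4\pi)$ by (8). Put $Y=\tau+G/k_0$. An update of $\tau$ changes $Y$ by $o(1)$. An accepted pCN move changes it by $-\beta^2G/k_0+o(1)\le o(1)$.

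Still for $d=3$, suppose that $k_0\zeta_n\in[-g/2,-g/4]$. After that update we have $G\ge g/4-o(1)$. Indeed, either $G\ge g/4$ already and the update cannot lower it, or (13) is positive and the move is accepted. If in addition the next pCN uniform is below $e^{-M}$, then $Y$ falls by a constant. These conditions on the random inputs are independent for different $n$ and have fixed positive probability.

In both dimensions it is thus likely that every window of a stretch, after the first two, lowers $\tau$ by at least $c\log^2m$. A stretch starting at time $m$ ends before time $C_1m$. Any later stretch stays below $L+C\log^3m$. This proves (12).

*Step 4: conclusion.* Let $C_1m\le n\le2C_1m$. The second chain's value of $\tau$ is at most $L_n$, and it is likely to equal $\tau_n$. By (12), its second moment is at most $Cm^{1/2}$. Its density is at most $Cn$, since it is either $\tau_0$ or one of $n$ proposals. Its relative entropy with respect to the posterior marginal is therefore at most $Cm^{1/2}$.

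Step 2 and Proposition A.4 now give
$$\mathrm{KL}(\hat\nu_{2C_1m}\|\mu^y)\le e^{-cm}m^C+Cm^{1/2}.$$
By Proposition A.3, after $m$ more iterations the total variation distance is $O(m^{-1/2})$. With (10), this completes the proof. ∎

**Proof of Theorem 3.5.** Put $R_N=N^{1/(6\alpha-6)}$. Since $\alpha>3/2$, we have $R_N=o(N^{1/3}/\log N)$. Take $B=N$ and $L=N^{\varepsilon_0}$, where $\varepsilon_0<1/(6\alpha-6)$ will be chosen small. It is likely that $\|u^{(n)}\|_0\le N$ for all $n\le N^2$. In that case $H+Q/J\le N^C$ at high $\tau$.

*Step 1: localization of the exact update.* By (7), $\psi(t)=\ell(u,\sqrt t)-V(\sqrt t)$ is concave. Suppose that $G=g$ at $t=\hat t$, with $\sqrt{\hat t}$ high. Evaluate $H$ there and put $\delta=H^{-1/2}\log N$. Then $\delta/\hat t\le N^{-c}$ and $1/\sqrt{\hat t}=o(H\delta)$. Hence (7) gives
$$\psi'(\hat t-\delta)\ge cH\delta,\qquad\psi'(\hat t+\delta)\le-cH\delta .$$

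Compare each tail $\pm(t-\hat t)>3\delta$ with the interval $\delta\le\pm(t-\hat t)\le2\delta$. By concavity, the tails have probability at most $N^Ce^{-cH\delta^2}=N^Ce^{-c\log^2N}$. The prefactor absorbs $e^M$ and the change of variable from $\tau$ to $t$. So it is likely that, after the update,
$$t=\hat t+O(H^{-1/2}\log N),\qquad G=g+O(\sqrt H\log N). \tag{14}$$

*Step 2: the first update.* With $\phi(x)=(1+x)^{\alpha-1}-x^{\alpha-1}$, we have
$$G=W(u)-\sum_j\frac t{a_j(t+a_j)}-t^{\alpha-1}\sum_j\phi(a_j/t)u_j^2 .$$
Take $u=u^{(1)}$ and let $t,N\to\infty$. By (5), $W=\rho^{2A_1}S_N+O(1)$ in probability. The first sum is $O(\sqrt t)=o(t^{\alpha-1})$.

For the last sum, note that $\phi(0)=1$ and $\phi(x)\le C(1+x)^{\max\{\alpha-2,0\}}$. The field $u^{(1)}$ is the truncation of one of two nonzero fields that do not depend on $N$. Both lie in $H^{\max\{\alpha-2,0\}}$. Dominated convergence gives, in probability,
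$$G=\rho^{2A_1}S_N-(1+o(1))\,t^{\alpha-1}\|u^{(1)}\|_0^2 .$$
Since $G$ decreases in $t$, this locates $\hat t$, and (14) proves (i). In particular, $\tau_1/R_N$ and its reciprocal are bounded in probability.

*Step 3: descent.* Suppose that (14) holds after iteration $n-1$. Put $I_n=A_n-A_{n-1}$. By Proposition A.1(ii), the next pCN step changes $H$ by a bounded factor and leaves
$$G-g=-\beta^2gI_n+O(\sqrt H\log N).$$
This is $O(N^{-c}Ht)$. By (7), $H$ is therefore constant up to a factor $1+o(1)$ between $t$ and the new root $\hat t$. Step 1 restores (14) and gives
$$\tau_n^2-\tau_{n-1}^2=-(1+o(1))\frac{\beta^2gI_n}H+O(H^{-1/2}\log N).$$

Since $H\ge c/\tau$, the increments of $\tau$ are bounded. After one window, Proposition A.1(iii) and (8) give $H\sim\alpha/(8\pi\tau)$. From then on,
$$\tau_n-\tau_{n-1}=-\mathsf vI_n+o(1).$$

Let $\sigma$ be the first $n\ge1$ with $\tau_n\le2L$. By induction and Proposition A.1(i), $\tau$ remains high until time $\sigma$, and $\sigma\le C\tau_1$. Moreover,
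$$\max_{1\le n\le\sigma}|\tau_n-\tau_1+\mathsf vA_n|=o(\tau_1).$$
This proves (ii). It also proves the lower bound in (iii), because the posterior marginals of $\tau$ are tight.

*Step 4: convergence.* Condition on the history up to time $\sigma$, on the events above. It is likely that the next window has $\tau\in[L,3L]$ and $\|u\|_0\le2N$ throughout, and contains $a\ge c\log^2N$ accepted pCN moves. Let $\nu$ be the law at the end of the window, conditional on this event.

For such $u$, we have $|\partial_\tau(\ell-V)|\le N^C$ on $[L,4L]$. The exact update therefore has density at most $N^C$ on $[L,3L]$. Replace each of these densities by $N^C$, bound the probability of each pCN decision by one, and sum over the patterns of decisions.

For a fixed pattern and a fixed path of $\tau$, the final field is Gaussian with mean $\rho^au^{(\sigma)}$. Its variances are $1-\rho^{2a}$ times convex combinations of values $\lambda_j(\gamma)$ with $\gamma\le3L$. Also $\rho^a$ is smaller than every negative power of $N$. By (11), Proposition A.2 applies with $\log\Lambda=C\log^3N$. Thus
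$$\mathrm{KL}(\nu\|\mu^y)\le L^C\log^3N,$$
with an exponent $C$ independent of $\varepsilon_0$.

Choose $\varepsilon_0$ so that this is $o(R_N)$. For fixed $K$, Proposition A.3 and the strong Markov property give
$$\|\nu_n-\mu^y\|_{\mathrm{TV}}\le\mathbb P(\sigma>KR_N)+o(1)\qquad\text{for } n\ge(K+1)R_N .$$
Taking $K$ large proves the upper bound in (iii). ∎

### A.2. Relative Entropy Estimates

In this subsection the hyper-prior is Gaussian, and either update of $\tau$ may be used.

**Proposition A.2.** *Let $L,\Lambda\ge2$. Let $\nu$ be a probability measure with*
$$\nu(du,d\tau)\le\Lambda\mathbf 1_{\tau\le L}\,\bar\nu_\tau(du)\,d\tau .$$
*Suppose that each $\bar\nu_\tau$ is a mixture of laws under which the $z_j$ are independent $N(m_j,1+b_j)$, where $\sum_j(m_j^2+b_j^2)\le L^C$ and $1+b_j\ge L^{-C}$. Then $\mathrm{KL}(\nu\|\mu^y)\le L^{C'}\log\Lambda$, where $C'$ does not depend on $N$, $L$ or $\Lambda$.*

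*Proof.* Let $f$ be the density of one such Gaussian law with respect to $\mu_0^\tau$. Gaussian integration gives
$$\int f^{1+\theta}d\mu_0^\tau=\prod_j(1+b_j)^{-\theta/2}(1-\theta b_j)^{-1/2}\exp\Big(\frac{\theta(1+\theta)m_j^2}{2(1-\theta b_j)}\Big).$$
The terms linear in $b_j$ cancel in the logarithm, and $b-\log(1+b)\le b^2/(1+b)$. So the product is at most $2$ for $\theta=L^{-C''}$ with $C''$ large. By convexity the same bound holds for the density $f_\tau$ of $\bar\nu_\tau$.

Finally, $d\nu/d\mu^y\le\Lambda e^{M+CL^2}f_\tau$ for $\tau\le L$. The result follows from Jensen's inequality in the form
$$\mathrm{KL}(\nu\|\mu^y)\le\frac1\theta\log\int\Big(\frac{d\nu}{d\mu^y}\Big)^{1+\theta}d\mu^y .$$
∎

**Proposition A.3.** *For every probability measure $\nu$ and every $k\ge1$,*
$$\|\nu P^k-\mu^y\|_{\mathrm{TV}}\le C\big(1+\mathrm{KL}(\nu\|\mu^y)\big)/k .$$

*Proof.* Split $f=d\nu/d\mu^y$ according to whether $f>e^x$. The upper part has mass at most $(1+\mathrm{KL}(\nu\|\mu^y))/x$. The lower part has $L^2$ norm at most $e^{x/2}$. Take $x=k\,\mathrm{gap}_N$ and apply Theorem 3.1. ∎

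The last estimate uses the perturbation argument of Holley and Stroock [11]. For its use with discrete-time kernels, compare [15].

**Proposition A.4.** *Let $\pi$ and $\pi^y$ be the $\tau$-marginals of $\nu$ and $\mu^y$, and put $\vartheta=e^{-M}\beta^2$. Then*
$$\mathrm{KL}(\nu P\|\mu^y)\le(1-\vartheta)\,\mathrm{KL}(\nu\|\mu^y)+\vartheta\,\mathrm{KL}(\pi\|\pi^y).$$

*Proof.* Fix $\tau$ and let $\mu=Z^{-1}e^{-\Phi}\mu_0^\tau$ be the conditional posterior. Put $\phi(a,b)=a\log(a/b)-a+b\ge0$. Then
$$\operatorname{Ent}_\mu f=\inf_{b>0}\int\phi(f,b)\,d\mu,$$
$$\operatorname{Ent}_\mu f-\operatorname{Ent}_\mu\mathbb Kf=\inf_{b(\cdot)>0}\iint\phi\big(f(u),b(u')\big)\,\mu(du)\,\mathbb K(u,du').$$

Let $\mathbb O$ be the pCN proposal kernel. We have $\mu\le Z^{-1}\mu_0^\tau$ and
$$\mu(du)\,\mathbb K(u,du')\ge Z^{-1}e^{-M}\mu_0^\tau(du)\,\mathbb O(u,du').$$
The Gaussian logarithmic Sobolev inequality [9] gives $\operatorname{Ent}_{\mu_0^\tau}\mathbb Of\le\rho^2\operatorname{Ent}_{\mu_0^\tau}f$. Hence
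$$\operatorname{Ent}_\mu f-\operatorname{Ent}_\mu\mathbb Kf\ge\vartheta Z^{-1}\operatorname{Ent}_{\mu_0^\tau}f\ge\vartheta\operatorname{Ent}_\mu f .$$
Apply this to the conditional densities of $\nu$ given $\tau$, and use the chain rule for relative entropy. The update $\mathbb L$ cannot increase relative entropy. ∎
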